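\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\aff}{aff}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Domains of Generalized Polyhedral Convex Multifunctions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Luan, Nam, and Yen on the domain of a generalized polyhedral convex multifunction between locally convex Hausdorff topological vector spaces. The theorem is proved in its full generality by Fourier--Motzkin elimination, and the only result quoted in the proof is the Hahn--Banach theorem. No representation by points and directions, complementary subspace, or quotient space is used. The argument also shows that the closedness assumption of the theorem needs to be checked only on subspaces of codimension at most one, and that it cannot be replaced by a weaker assumption on the same operator.
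\end{abstract}

\section{Introduction}

The elimination of an unknown from a finite system of linear inequalities goes back to Fourier and was later developed by Motzkin; see \cite[Section~12.2]{Schrijver}. It shows that the projection of a finite-dimensional convex polyhedron is a convex polyhedron. For optimization, this means that the parameters for which a linear constraint system is solvable are themselves described by finitely many linear constraints.

\medskip
In infinite dimensions, constraint systems often contain an operator equation besides finitely many inequalities. Their solution sets are the \emph{generalized polyhedral convex sets} of Bonnans and Shapiro \cite[Definition~2.195]{BS}. Luan and Yen \cite{LY} represented such sets by finitely many points, finitely many directions, and a closed subspace, and Luan, Yao, and Yen \cite{LYY} developed their calculus. A projection of such a set need not be closed. Thus an assumption is required if a multifunction $F$, whose graph is given by an equation $A_1(x)+A_2(y)=z$ and finitely many inequalities, is to have a generalized polyhedral convex domain. In Banach spaces it suffices that $A_2$ have closed range \cite[Theorem~2.207]{BS}. The main theorem of Luan, Nam, and Yen \cite[Theorem~3.1]{LNY} covers all locally convex Hausdorff spaces, provided that $A_2$ maps closed subspaces of finite codimension onto closed subspaces.

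The proof in \cite{LNY} passes from inequalities to generators and back. It splits off finite-dimensional complements twice, applies the Minkowski--Weyl theorem \cite[Theorem~19.1]{Rock}, and shows that an auxiliary operator into a product space has closed range. It ends with the representation theorem \cite[Theorem~2.7]{LY}, whose own proof uses the Minkowski--Weyl theorem again, a quotient space, and the Hahn--Banach theorem.

\medskip
The present paper proves the same theorem while working with inequalities throughout. If the inequalities are constant along $\ker A_2$, the Hahn--Banach theorem allows us to substitute the equation into them, and $y$ disappears. If they are not, one elimination step along a vector of $\ker A_2$ preserves the domain and lowers the rank of the inequalities in $y$.

The closest earlier argument is due to Zhang \cite[Theorem~2.2]{Zhang}, who showed that a continuous linear surjection between Fr\'echet spaces preserves polyhedral convexity. The idea of combining elimination along the kernel with factorization through the operator is already in Steps~1 and~2 of his proof. We depart from it at two points. Zhang's factorization rests on the inverse mapping theorem, which is not available here; we obtain it by separating a point from the image of a hyperplane. His Steps~3 and~4 are an induction on the dimension of the kernel, through auxiliary operators, and a reduction to that case by a quotient space. Induction on the rank of the inequalities makes both constructions unnecessary and leaves the spaces and the operator fixed.

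\medskip
Section~2 contains the definitions and a factorization lemma. The main theorem is proved in Section~3; Lemma~\ref{factor} and the proof of Theorem~\ref{main} make up the entire argument. The last two sections draw consequences. Section~4 characterizes the closedness assumption, and Section~5 recovers the formula of \cite{LNY} for the relative interior of the graph.

\medskip
Throughout, $X$, $Y$, and $Z$ denote real locally convex Hausdorff topological vector spaces. We write $X^*$ for the space of continuous linear functionals on $X$, $\la\cdot,\cdot\ra$ for the duality pairing, and $\overline{\Omega}$ and $\aff\Omega$ for the closure and the affine hull of a set $\Omega$.

\section{Preliminaries}

In this section we fix the terminology, which is that of \cite{BS,LNY}, and prepare our one analytic tool. The Hahn--Banach theorem is used in the following form.

\begin{Theorem}[{See \cite[Theorem~3.5]{Rudin}}]\label{HB}
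If $M$ is a closed linear subspace of $Z$ and $w\in Z\setminus M$, then some $z^*\in Z^*$ vanishes on $M$ and satisfies $\la z^*,w\ra=1$.
\end{Theorem}

The next lemma is a standard type of duality argument; compare the treatment of weak homomorphisms in \cite[Chapter~IV, Section~7]{Schaefer}.

\begin{Lemma}\label{factor}
Let $A\colon Y\to Z$ be linear, and let $y^*\in Y^*$ vanish on $\ker A$. If $A(\ker y^*)$ is closed, then $y^*=z^*\circ A$ for some $z^*\in Z^*$.
\end{Lemma}

\begin{proof}
If $y^*=0$, take $z^*=0$. Otherwise choose $e\in Y$ with $\la y^*,e\ra=1$. Then $A(e)\notin A(\ker y^*)$, because $A(h)=A(e)$ implies $h-e\in\ker A$ and hence $\la y^*,h\ra=1$. By Theorem~\ref{HB}, some $z^*\in Z^*$ vanishes on $A(\ker y^*)$ and equals $1$ at $A(e)$. The functionals $z^*\circ A$ and $y^*$ agree on $\ker y^*$ and at $e$, so they are equal.
\end{proof}

A \emph{polyhedral convex set} in $X$ is the solution set of finitely many inequalities $\la x_i^*,x\ra\le\alpha_i$, where $x_i^*\in X^*$ and $\alpha_i\in\R$. Both $X$ and $\emptyset$ are of this kind. A \emph{generalized polyhedral convex set} is the intersection of a polyhedral convex set with a closed affine subspace. All these sets are closed and convex.

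\medskip
For a multifunction $F\colon X\rightrightarrows Y$, put $\gph F=\{(x,y)\mid y\in F(x)\}$. The projections of this set to $X$ and to $Y$ are the \emph{domain} $\dom F$ and the \emph{range} $\rge F$. One calls $F$ \emph{(generalized) polyhedral convex} when its graph has that property. As in \cite{LNY}, we consider graphs written in the form
\begin{equation}\label{graph}
\gph F=\big\{(x,y)\in X\times Y\;\big|\;A_1(x)+A_2(y)=z,\ \ f_i(x,y)\le 0,\ i=1,\ldots,m\big\},
\end{equation}
where $A_1\colon X\to Z$ and $A_2\colon Y\to Z$ are continuous linear mappings, $z\in Z$, $m\ge0$, and
\[
f_i(x,y)=\la x_i^*,x\ra+\la y_i^*,y\ra-\beta_i
\quad\text{with } x_i^*\in X^*,\ y_i^*\in Y^*,\ \beta_i\in\R.
\]
Polyhedral convex multifunctions correspond to the choice $Z=\{0\}$.

\medskip
Finally, a continuous linear mapping $A\colon Y\to Z$ is \emph{closed under finite-codimensional subspaces} when it sends each closed linear subspace of finite codimension in $Y$ onto a closed set. In particular, $A(\ker y^*)$ is then closed for every $y^*\in Y^*$. For $y^*=0$ this says that $A(Y)$ is closed.

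\section{Domains of Generalized Polyhedral Convex Multifunctions}

In this section we prove \cite[Theorem~3.1]{LNY} and then deduce its counterparts for ranges and for polyhedral convex multifunctions.

\begin{Theorem}\label{main}
Let $F$ be given by \eqref{graph}, and let $A_2$ be closed under finite-codimensional subspaces. Then $\dom F$ is generalized polyhedral convex. More precisely, $\dom F=L\cap P$, where $P\subset X$ is a polyhedral convex set and
\[
L=\big\{x\in X\;\big|\;z-A_1(x)\in A_2(Y)\big\}.
\]
\end{Theorem}

\begin{proof}
Since $A_2(Y)$ is closed, $L$ is either empty or a closed affine subspace, so it suffices to prove the last assertion. We keep the equation $A_1(x)+A_2(y)=z$ fixed and use induction on the dimension of $E=\operatorname{span}\{y_1^*,\ldots,y_m^*\}$.

\medskip\noindent
\emph{Case 1: every $y_i^*$ vanishes on $\ker A_2$.} This includes the case $\dim E=0$. By Lemma~\ref{factor}, $y_i^*=z_i^*\circ A_2$ for some $z_i^*\in Z^*$. The equation has a solution $y$ exactly when $x\in L$, and every solution satisfies $\la y_i^*,y\ra=\la z_i^*,z-A_1(x)\ra$. Hence
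\[
\dom F=\big\{x\in L\;\big|\;\la x_i^*-z_i^*\circ A_1,x\ra\le\beta_i-\la z_i^*,z\ra,\ i=1,\ldots,m\big\},
\]
which has the required form.

\medskip\noindent
\emph{Case 2: for some $v\in\ker A_2$, the numbers $c_i=\la y_i^*,v\ra$ are not all zero.} After multiplying each $f_i$ by a positive number, we may assume that each $c_i$ is $1$, $-1$, or $0$. Let $I_+$, $I_-$, and $I_0$ be the corresponding sets of indices. Define $G\colon X\rightrightarrows Y$ by the same equation and the inequalities
\begin{equation}\label{FM}
f_k\le0\quad(k\in I_0),\qquad f_i+f_j\le0\quad(i\in I_+,\ j\in I_-).
\end{equation}
Replacing $y$ by $y+tv$ does not affect the equation and adds $tc_i$ to $f_i(x,y)$. So $y+tv\in F(x)$ if and only if $(x,y)$ satisfies the equation and
\[
f_k(x,y)\le0\quad(k\in I_0),\qquad t\ge f_j(x,y)\quad(j\in I_-),\qquad t\le-f_i(x,y)\quad(i\in I_+).
\]
Finitely many bounds on $t\in\R$ can be met exactly when no lower bound exceeds an upper bound; this is also true if $I_+$ or $I_-$ is empty. Thus $y+tv\in F(x)$ for some $t$ if and only if $y\in G(x)$. Consequently, $\dom F=\dom G$.

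The functionals of $y$ that occur in \eqref{FM} are $y_k^*$ and $y_i^*+y_j^*$. They lie in $E$ and vanish at $v$, while some element of $E$ does not vanish at $v$. They therefore span a proper subspace of $E$, and the induction hypothesis applies to $G$.
\end{proof}

\begin{Remark}\label{used}
The closedness assumption was used only for the subspaces $A_2(\ker y^*)$ with $y^*\in Y^*$ vanishing on $\ker A_2$, including $y^*=0$.
\end{Remark}

Theorems~3.2 and~3.4 of \cite{LNY} follow at once.

\begin{Corollary}
Let $F$ be given by \eqref{graph}.
\begin{itemize}
\item[\rm(a)] If $A_1$ is closed under finite-codimensional subspaces, then $\rge F$ is generalized polyhedral convex.
\item[\rm(b)] If $F$ is polyhedral convex, then so are the sets $\dom F$ and $\rge F$.
\end{itemize}
\end{Corollary}

\begin{proof}
For (a), exchange the roles of $x$ and $y$ in Theorem~\ref{main}. For (b), take $Z=\{0\}$. Then $L=X$, so $\dom F=P$. Exchanging $x$ and $y$ gives the assertion for $\rge F$.
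\end{proof}

\section{Closedness under Finite-Codimensional Subspaces}

In this section we examine the assumption of Theorem~\ref{main}. The theorem below shows that it can be tested on subspaces of codimension at most one, and that it is the weakest condition on $A_2$ alone which yields the conclusion.

\begin{Theorem}\label{char}
For a continuous linear mapping $A\colon Y\to Z$, the following properties are equivalent:
\begin{itemize}
\item[\rm(a)] $A$ is closed under finite-codimensional subspaces.
\item[\rm(b)] $A(\ker y^*)$ is closed for every $y^*\in Y^*$ that vanishes on $\ker A$.
\item[\rm(c)] For every space $X$ and every $F$ given by \eqref{graph} with $A_2=A$, the set $\dom F$ is generalized polyhedral convex.
\item[\rm(d)] $A(Q)$ is generalized polyhedral convex for every polyhedral convex set $Q\subset Y$.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) $\Longrightarrow$ (b) holds by definition, and (b) $\Longrightarrow$ (c) holds by Remark~\ref{used}.

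\smallskip\noindent
(c) $\Longrightarrow$ (d) Take $X=Z$ and $\gph F=\{(x,y)\mid -x+A(y)=0,\ y\in Q\}$. Then $\dom F=A(Q)$.

\smallskip\noindent
(d) $\Longrightarrow$ (a) Let $Y_0\subset Y$ be a closed linear subspace of finite codimension. The functionals in $Y^*$ that vanish on $Y_0$ form a finite-dimensional space; let $y_1^*,\ldots,y_n^*$ be a basis of it. By Theorem~\ref{HB}, $Y_0$ is the solution set of the inequalities $\pm\la y_i^*,y\ra\le0$, $i=1,\ldots,n$. By (d), $A(Y_0)$ is generalized polyhedral convex and hence closed.
\end{proof}

Property (b) gives a quick route to Theorem~3.11 and Corollary~3.12 of \cite{LNY}, and thus to the domain assertion of \cite[Theorem~2.207]{BS}.

\begin{Corollary}\label{frechet}
Let $Y$ and $Z$ be Fr\'echet spaces. Then every continuous linear mapping $A\colon Y\to Z$ with closed range has properties {\rm(a)--(d)} of Theorem~\ref{char}.
\end{Corollary}

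\begin{proof}
A continuous linear surjection between Fr\'echet spaces is open \cite[Corollary~2.12]{Rudin}, so $A\colon Y\to A(Y)$ is open. If $y^*\in Y^*$ vanishes on $\ker A$, then
\[
A(\ker y^*)=A(Y)\setminus A(Y\setminus\ker y^*).
\]
This set is closed in $A(Y)$, hence in $Z$. Thus (b) holds.
\end{proof}

This suggests a question: \emph{Does a closed range suffice without completeness?} The following example, adapted from \cite[Example~5.2]{Zhang}, shows that it does not, even with a single inequality.

\begin{Example}
Let $Y=\ell^1$ with its usual norm and unit vectors $e_n$. Let $X=Z$ be the same vector space with the supremum norm. The identity $A_2\colon Y\to Z$ is continuous and surjective. Define $F$ by $-x+A_2(y)=0$ and $\sum_n y_n\le0$. Then $\dom F$ contains the points $e_1-\frac1n(e_2+\cdots+e_{n+1})$ but not their limit $e_1$ in $X$. Hence $\dom F$ is not generalized polyhedral convex.
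\end{Example}

\section{Relative Interiors of Graphs}

In this section we derive from Theorem~\ref{main} the relative interior formula \cite[Theorem~5.3]{LNY}. The \emph{relative interior} $\ri\Omega$ of a convex set $\Omega$ is its interior in $\overline{\aff\Omega}$. The \emph{intrinsic relative interior} $\iri\Omega$ consists of the points $a\in\Omega$ such that, for every $u\in\Omega$, one has $a=tu+(1-t)u'$ for some $u'\in\Omega$ and $t\in(0,1)$. The next lemma is a part of \cite[Theorem~5.1]{LNY}, which we prove directly.

\begin{Lemma}\label{riiri}
Every generalized polyhedral convex set $D\subset X$ satisfies $\ri D=\iri D$.
\end{Lemma}

\begin{proof}
If $a\in\ri D$ and $u\in D$, then $u'=a+\varepsilon(a-u)$ belongs to $D$ for small $\varepsilon>0$, so $a\in\iri D$. Conversely, let $a\in\iri D$, and write $D=\{x\in M\mid\la x_i^*,x\ra\le\alpha_i,\ i=1,\ldots,m\}$ with $M$ closed and affine. If $\la x_i^*,a\ra=\alpha_i$, then the relation $a=tu+(1-t)u'$ forces $\la x_i^*,u\ra=\alpha_i$ for each $u\in D$, so this equality holds on $\overline{\aff D}$. The other inequalities are strict at $a$ and hold on a neighborhood of $a$. Since $\overline{\aff D}\subset M$, we get $a\in\ri D$.
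\end{proof}

The lemma reduces the formula to its version for intrinsic relative interiors. That version is known for general convex graphs (see \cite[Section~4]{LMN}, and \cite[Theorem~6.8]{Rock} in finite dimensions), and we include its verification.

\begin{Theorem}
Under the assumptions of Theorem~\ref{main},
\[
\ri(\gph F)=\big\{(x,y)\;\big|\;x\in\ri(\dom F),\ y\in\ri F(x)\big\}.
\]
\end{Theorem}

\begin{proof}
The sets $\gph F$ and $F(x)$ are generalized polyhedral convex by \eqref{graph}, and so is $\dom F$ by Theorem~\ref{main}. By Lemma~\ref{riiri}, we may replace $\ri$ by $\iri$ throughout.

Let $(x_0,y_0)\in\iri(\gph F)$. For each $(x,y)\in\gph F$ we can write $(x_0,y_0)=t(x,y)+(1-t)(x',y')$ with $(x',y')\in\gph F$ and $t\in(0,1)$. The first components show that $x_0\in\iri(\dom F)$. If $x=x_0$, then $x'=x_0$, so the second components show that $y_0\in\iri F(x_0)$.

Conversely, let $x_0\in\iri(\dom F)$, $y_0\in\iri F(x_0)$, and $(x,y)\in\gph F$. Choose $(x',y')\in\gph F$ and $t\in(0,1)$ with $x_0=tx+(1-t)x'$. By convexity, $y_1=ty+(1-t)y'$ belongs to $F(x_0)$. Hence $y_0=sy_1+(1-s)y_2$ for some $y_2\in F(x_0)$ and $s\in(0,1)$, and
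\[
(x_0,y_0)=st\,(x,y)+s(1-t)\,(x',y')+(1-s)\,(x_0,y_2).
\]
The last two terms add up to $(1-st)w$ for some $w\in\gph F$. Therefore $(x_0,y_0)\in\iri(\gph F)$.
\end{proof}

\end{document}
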